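\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ketbra}[2]{|#1\rangle\langle#2|}
\newcommand{\inp}[2]{\langle#1|#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\snorm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\GHZ}{\mathrm{GHZ}}
\newcommand{\EPR}{\mathrm{EPR}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\gap}{\mathrm{gap}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\begin{document}

\title{Local Conversion of Entanglement and Exponential Separations\\ between W and GHZ States in Simultaneous Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the power of prior entanglement in the simultaneous message passing model depends on \emph{which} multipartite state is shared. Let $\psi$ be a pure state of constantly many $N$-dimensional systems that is sufficiently entangled across every cut. We define a relation that can be solved with $O(1)$ copies of $\psi$ and $O(\log N)$ classical bits. We show that a protocol for it with short quantum messages and any finite-dimensional shared state yields a conversion of that state into $\psi$ or its complex conjugate, with no communication and non-negligible fidelity. We then prove two direct product theorems for such conversions, with no dependence on the size of the resource.

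This gives two exponential separations for three-player relations. One relation can be solved with $O(\log n)$ W states and $O(\log n)$ classical bits, but needs $n^{\Omega(1)}$ qubits of communication given unlimited GHZ states, two-party entanglement and shared randomness. For the other, the same holds with W and GHZ exchanged. So GHZ states and EPR pairs are not a universal resource in this model, and the two standard kinds of three-qubit entanglement are incomparable. In the first separation, W can be replaced by any fixed tripartite pure state that is not a ``sum of triangle states''. The remaining states can be simulated by GHZ states, EPR pairs and quantum messages, with overhead polynomial in the number of copies used.
\end{abstract}

\section{Introduction}

\subsection{Converting entangled states without communication}

Suppose $k$ players share a state $\Phi$ and would prefer a pure state $\psi$. Each may apply any quantum channel to his own share, but they may not communicate. Define the \emph{conversion fidelity}
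$$
F(\Phi\to\psi)=\max_{\Lambda_1,\ldots,\Lambda_k}\ \bra{\psi}(\Lambda_1\otimes\cdots\otimes\Lambda_k)(\Phi)\ket{\psi}.
$$
Our main examples are the two standard entangled states of three qubits~\cite{dvc},
$$
\ket{\GHZ}=\tfrac{1}{\sqrt2}(\ket{000}+\ket{111}),\qquad
\ket{\W}=\tfrac{1}{\sqrt3}(\ket{001}+\ket{010}+\ket{100}).
$$
Local unitaries turn $\ket{\GHZ}$ into $\frac12(\ket{001}+\ket{010}+\ket{100}+\ket{111})$. Hence $m$ GHZ states give $m$ W states with fidelity $(3/4)^m$. The players might hope to do much better with a huge supply of GHZ states and two-party entanglement, processed jointly and mostly discarded.

We show that the decay stays exponential, in both directions. Let $\mathcal G$ be the class of all finite tensor products of GHZ states and two-party states. The latter may be pure or mixed, of any finite dimension, and shared by any pair of players. Define $\mathcal W$ in the same way with W states. We prove that, for an absolute constant $c>0$,
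\begin{equation}\label{eq:dp}
\sup_{\Phi\in\mathcal G}F(\Phi\to\W^{\otimes m})=O(2^{-cm}),\qquad
\sup_{\Phi\in\mathcal W}F(\Phi\to\GHZ^{\otimes m})=O(2^{-cm}).
\end{equation}

The first bound is governed by an entropic quantity called the \emph{Markov gap}~\cite{df,hps}. Akers and Rath~\cite{ar} used this quantity to tell W-type entanglement from GHZ-type and two-party entanglement, and Zou et al.~\cite{zou} determined when it vanishes. Continuity estimates for entropies do not give~(\ref{eq:dp}), since they depend on the dimension and require fidelity close to 1. We replace the Markov gap by a multiplicative norm and relate that norm to fidelity by complex interpolation. The second bound says, in effect, that W states and two-party entanglement do not let three players agree on a long random string.

\subsection{Exponential separations in communication complexity}

In the \emph{simultaneous message passing} (SMP) model, each player sees only his own input and sends a single message to a referee, who must produce the answer. Gavinsky, Kempe, Regev and de Wolf~\cite{gkrw} showed that quantum messages cannot compensate for a weaker shared resource in this model. For suitable two-player relations, shared randomness is exponentially better than private randomness, and EPR pairs are exponentially better than shared randomness. Both gaps hold even if only the weaker side may send qubits.

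Their second separation has been strengthened in several ways. Arunachalam and Girish~\cite{ag} obtained it for a partial function and against protocols with a limited amount of entanglement. Anselm et al.~\cite{akln} separated one-way communication with and without entanglement by a total function. For several players, Chakraborty, Banik and de Wolf~\cite{cbw} showed that GHZ states with classical messages can be exponentially better than unassisted quantum messages. These results compare entanglement with less entanglement, or with none. We ask whether the hierarchy of~\cite{gkrw} continues when both sides have unlimited entanglement, of different kinds.

For two players who may interact, the kind is irrelevant: Coudron and Harrow~\cite{ch} showed that EPR pairs can replace any shared state at a constant-factor cost in communication, for constant error. For three players there are signs of a difference in nonlocal games. Some games can be won with tripartite but not with two-party entanglement~\cite{bcl}. In XOR games, GHZ states and EPR pairs improve the classical bias by at most a constant factor~\cite{pg,bblv}, while other states improve it by unbounded factors~\cite{pg,bv}. A ratio of biases does not by itself give a gap in bounded-error communication. To our knowledge, no exponential SMP separation between two genuinely multipartite states was known.

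Our main tool (Theorem~\ref{thm:main}) turns any bound on conversion fidelity into a communication lower bound. Fix $k$, let $\psi$ be a state of $k$ systems of dimension $N$, and let $\lambda$ be its largest squared Schmidt coefficient over all cuts. If $\lambda$ is below a small constant, we give a relation $P_\psi$ that can be solved with $O(1)$ copies of $\psi$ and $O(\log N)$ bits. With any shared state $\Phi$, it requires
$$
\Omega\!\left(\frac{(\lambda+F)^{-1/k}}{\log^kN}\right)\ \text{qubits, where } F=\max\{F(\Phi\to\psi),F(\Phi\to\bar\psi)\}.
$$
Buscemi~\cite{buscemi} characterized local convertibility by games with quantum questions. Here the inputs are classical, and the referee may measure all the quantum messages jointly.

\subsubsection{W states beat GHZ states and two-party entanglement}

In Section~\ref{sec:w} we obtain a three-player relation on $n$-bit inputs that can be solved with $O(\log n)$ W states and $O(\log n)$ classical bits. With shared randomness and any state in $\mathcal G$, it needs $n^{\Omega(1)}$ qubits. This also rules out all tripartite qubit stabilizer states, which are locally equivalent to states in $\mathcal G$~\cite{bfg}.

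We also determine which tripartite pure states behave in this way. Call a state a \emph{sum of triangle states}~\cite{zou} if, up to local isometries, it has the form
\begin{equation}\label{eq:sots}
\sum_g\sqrt{p_g}\ \ket{g}_A\ket{g}_B\ket{g}_C\otimes\ket{\alpha_g}_{AB}\otimes\ket{\beta_g}_{BC}\otimes\ket{\gamma_g}_{CA},
\end{equation}
where the subscripts indicate who holds each factor. Every fixed pure state that is \emph{not} of this form gives an exponential advantage over $\mathcal G$. For a fixed state of this form, $M$ copies can be replaced by GHZ states and EPR pairs at a $\mathrm{poly}(M)$ overhead in quantum communication. For three qubits, the form~(\ref{eq:sots}) covers only the states that are product across some cut and those locally equivalent to $a\ket{000}+b\ket{111}$.

\subsubsection{GHZ states beat W states and two-party entanglement}

One might now suspect that W is simply the stronger resource. Section~\ref{sec:ghz} shows that it is not. There we obtain a three-player relation that can be solved with $O(\log n)$ GHZ states and $O(\log n)$ classical bits, but needs $n^{\Omega(1)}$ qubits with shared randomness and any state in $\mathcal W$.

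In both separations the exponent of $n$ is a small constant that we have not optimized.

\section{Preliminaries}

\subsection{Quantum states and norms}

All Hilbert spaces are finite-dimensional, and entropies use natural logarithms. We refer to~\cite{watrous} for quantum information theory. For a pure state $\psi$ and a set $T$ of players, $\psi_T$ is the reduced density matrix. We put
$$
\lambda(\psi)=\max_{\emptyset\ne T\subsetneq[k]}\norm{\psi_T}_\infty ,
$$
so $\lambda(\psi^{\otimes m})=\lambda(\psi)^m$. For matrices, $\norm{\cdot}_p$ is the Schatten norm. Complex powers of a density matrix are taken on its support. We write $\GHZ_d$ and $\EPR_d$ for the uniform superpositions of $\ket{iii}$ and of $\ket{ii}$ over $i\in[d]$.

For density matrices $\rho,\sigma$ we use
\begin{equation}\label{eq:hell}
\norm{\sqrt\rho-\sqrt\sigma}_2^2\le D(\rho\|\sigma),\qquad
\norm{\sqrt\rho\sqrt\sigma}_1^2\le\Tr[\sqrt\rho\sqrt\sigma].
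\end{equation}
For the first, Jensen's inequality in the two eigenbases gives $\Tr[\sqrt\rho\sqrt\sigma]\ge e^{-D(\rho\|\sigma)/2}$. The second is H\"older's inequality applied to $\rho^{1/4}(\rho^{1/4}\sigma^{1/4})\sigma^{1/4}$.

We also need two forms of hypercontractivity on the uniform cube $\{\pm1\}^n$~\cite[Chapter~9]{odonnell}. If $g$ has degree at most $k$ and $p\ge2$, then
\begin{equation}\label{eq:hc}
(\E|g|^p)^{2/p}\le(p-1)^k\,\E|g|^2 .
\end{equation}
By Minkowski's inequality this also holds for $g$ with values in a Hilbert space. For every real $g$,
\begin{equation}\label{eq:hc2}
\sum_S3^{-|S|}\hat g(S)^2\le(\E|g|^{4/3})^{3/2}\le\E|g|\cdot(\E g^2)^{1/2}.
\end{equation}

\subsection{Communication complexity}

The number $k\ge2$ of players is fixed, and implicit constants may depend on it. In a protocol \emph{with shared state $\Phi$}, the players start with $\Phi$, which is independent of the inputs and may be mixed. The referee holds a purification of $\Phi$, and everybody sees a public coin. Each player applies an input-dependent channel to his share and sends the output to the referee, who measures everything he holds. The cost is the length of the longest message, which we take to be at least 1. The answer must be valid with probability at least $2/3$ on every input.

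We write $Q^{\parallel,\Phi}(P)$ for the least cost of such a protocol for the relation $P$. We write $Q^{\parallel,\mathcal G}(P)$ and $Q^{\parallel,\mathcal W}(P)$ for its minimum over the respective class.

\subsection{The low-degree purification argument}

The random access code argument~\cite{nayak,gkrw} says that a short message carries little information about most input bits. We need a version that controls a purification of the message. For $x\in\{\pm1\}^n$, a \emph{$\delta$-noisy copy} of $x$ is obtained by replacing each entry independently, with probability $\delta$, by a uniform sign.

\begin{lemma}\label{lem:pur}
Let $\Phi$ be a pure state on registers $\mathsf{AR}$, and let $0<\delta<1$. For $x\in\{\pm1\}^n$, let $\mathcal N_x$ be a channel from $\mathsf A$ to a $q$-qubit register $\mathsf M$. There are isometries $V(x):\mathsf A\to\mathsf{ME}$ such that:
\begin{enumerate}
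\item The state of $\mathsf{MR}$ in $V(x)\Phi$ is the one obtained by applying $\mathcal N_{x'}$ to $\Phi$, for a $\delta$-noisy copy $x'$ of $x$.
\item The Fourier coefficients of $V$ satisfy $\sum_S|S|\,\norm{\hat V(S)\Phi}^2\le2q/\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $K\subseteq[n]$, let $\rho_K(x)$ be the average of $(\mathcal N_y\otimes\mathrm{id})(\Phi)$ over all $y$ that agree with $x$ on $K$. For a uniform input $X$, put $J(K)=I(X_K:\mathsf{MR})$. Since $\mathsf R$ is independent of $X$, we have $0\le J(K)\le I(X:\mathsf M\mid\mathsf R)\le2q$. For $u\notin K$, let
$$
\Delta_u(K)=J(K\cup\{u\})-J(K)=I(X_u:\mathsf{MR}X_K)=\E_xD\big(\rho_{K\cup\{u\}}(x)\,\|\,\rho_K(x)\big).
$$
By data processing, $\Delta_u(K)$ is nondecreasing in $K$.

Let $\varphi(p)=\E J(K)$, where $K$ contains each element independently with probability $p$. Then $\varphi'(p)=\sum_u\E\Delta_u(K\setminus\{u\})$ is nondecreasing in $p$. Hence
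$$
\delta\,\varphi'(1-\delta)\le\varphi(1)-\varphi(1-\delta)\le2q.
$$
Let $\pi$ be the distribution of $K$ for $p=1-\delta$, and define
$$
\zeta(x)=\sum_K\sqrt{\pi(K)}\,\ket K\otimes\ket{\sqrt{\rho_K(x)}}.
$$
Here $\ket{\sqrt\rho}=\sum_{i,j}(\sqrt\rho)_{ij}\ket i\ket j$ is the canonical purification. The vector $\zeta(x)$ purifies the state described in item~1, and its marginal on $\mathsf R$ is $\Phi_{\mathsf R}$. So $\zeta(x)=V(x)\Phi$ for some isometry $V(x)$, after enlarging $\mathsf E$ if necessary.

Write $\E_u$ for averaging over $x_u$. The sum in item~2 equals $\sum_u\E\norm{\zeta-\E_u\zeta}^2$. The mean minimizes the expected squared distance, and $\rho_{K\setminus\{u\}}$ does not depend on $x_u$. So by~(\ref{eq:hell}) the sum is at most
$$
\sum_u\sum_{K\ni u}\pi(K)\,\E\big\|\sqrt{\rho_K}-\sqrt{\rho_{K\setminus\{u\}}}\big\|_2^2
\le\sum_u\sum_{K\ni u}\pi(K)\Delta_u(K\setminus\{u\})
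\le\varphi'(1-\delta)\le\frac{2q}{\delta}.
$$
\end{proof}

\section{From short messages to local conversion}\label{sec:main}

\begin{theorem}\label{thm:main}
For every $k\ge2$ there is a $\lambda_k>0$ with the following property. Let $\psi\in(\C^N)^{\otimes k}$ be a unit vector with $\lambda=\lambda(\psi)\le\lambda_k$. There is a relation $P_\psi$ with $N^4$ input bits per player such that:
\begin{enumerate}
\item $P_\psi$ can be solved with $O(1)$ shared copies of $\psi$ and $O(\log N)$ classical bits.
\item For every shared state $\Phi$, with $F=\max\{F(\Phi\to\psi),F(\Phi\to\bar\psi)\}$,
$$
Q^{\parallel,\Phi}(P_\psi)=\Omega\!\left(\frac{(\lambda+F)^{-1/k}}{\log^kN}\right).
$$
\end{enumerate}
\end{theorem}

\subsection{Why the usual methods do not apply}

If the players could talk to each other, one of them could distribute $\psi$ using $O(\log N)$ qubits. So no method that also bounds interactive communication can prove the theorem. Nor can we remove $\Phi$ at a cost depending on its dimension, since that dimension is unrestricted. Finally, the referee can take part in creating entanglement: by measuring registers that the players send him, he can leave their other registers in a state that they could not have prepared alone. We use exactly this in Section~\ref{sec:sim}.

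Our approach is to put the random inputs in superposition and look at the input registers in the Fourier basis, as in Zhandry's recording technique for query algorithms~\cite{zhandry}. Lemma~\ref{lem:pur} plays the role of a bound on the number of queries: it lets us assume that each register records few input positions. We will show that the names of these recorded positions, as quantum registers, must overlap with $\psi$ or $\bar\psi$.

\subsection{The problem}

The problem is a multiparty form of heavy output generation with the linear cross-entropy score~\cite{aarg}. A one-way form was used by Kretschmer et al.~\cite{kretschmer}. Let $L=N^3$, $C=5^{3k}+1$ and $t=4000C$. For matrices $x^1,\ldots,x^k\in\{\pm1\}^{L\times N}$ and a tuple of rows $a\in[L]^k$, define
$$
f_a(x)=\sum_{i\in[N]^k}\psi_i\,x^1_{a_1i_1}\cdots x^k_{a_ki_k}.
$$
For fixed $a$ and uniform $x$ we have $\E|f_a|^2=1$. The referee must find tuples that do noticeably better.
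\begin{quote}
{\bf Input of player $j$:} a matrix $x^j\in\{\pm1\}^{L\times N}$\\
{\bf Goal:} if $x$ is regular, output $a^1,\ldots,a^t\in[L]^k$ with $\frac1t\sum_{r=1}^t|f_{a^r}(x)|^2\ge\frac74$
\end{quote}
Here $x$ is \emph{regular} if $(x^j)^{\mathsf T}x^j\preceq(1+\frac1{20k})L\cdot I$ for all $j$, and the averages over $a\in[L]^k$ satisfy $\E_a|f_a(x)|^4\ge1.9$ and $\E_a|f_a(x)|^6\le C$. On other inputs every answer is valid.

\begin{claim}\label{cl:reg}
If $\lambda_k$ is small enough, a uniform input is regular with probability at least $0.999$.
\end{claim}

\begin{proof}
Since $\lambda\ge1/N$, we may assume that $N$ is large. We have $\E\norm{(x^j)^{\mathsf T}x^j/L-I}_2^2\le N^2/L=1/N$, so the first condition fails with probability $O(1/N)$.

Next we show $\E_x|f_a|^4\ge2-5^k\lambda$. For independent signs,
$$
\E[x_\alpha x_\beta x_\gamma x_\delta]=[\alpha=\beta][\gamma=\delta]+[\alpha=\gamma][\beta=\delta]+[\alpha=\delta][\beta=\gamma]-2[\alpha=\beta=\gamma=\delta].
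$$
Substituting this for every player writes $\E|f_a|^4$ as a combination of contractions of $\psi,\bar\psi,\psi,\bar\psi$. The absolute values of the coefficients sum to $5^k$. The three terms in which all players use the same pairing contribute $2+|\sum_i\psi_i^2|^2\ge2$. Every other contraction has absolute value at most $\lambda$, as follows.

Suppose some player uses the last term. Fix his index to $i$, and let $\psi^{(i)}$ be the corresponding slice. Each remaining index occurs in at least two factors, so repeated Cauchy--Schwarz bounds the contraction by $\sum_i\norm{\psi^{(i)}}^4\le\lambda$. Otherwise, the set $T$ of players using some particular pairing is nonempty and proper. That pairing splits the four tensors into two couples. Contracting a couple over $T$ gives a tensor of Euclidean norm at most $\sqrt\lambda$. All remaining indices join one couple to the other, so Cauchy--Schwarz again gives $\lambda$.

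By~(\ref{eq:hc}), $\E_x|f_a|^6\le5^{3k}$ and $\E_x|f_a|^{12}=O(1)$. Moreover, $f_a$ and $f_b$ are independent unless $a_j=b_j$ for some $j$. So both averages over $a$ have variance $O(1/L)$, and Chebyshev's inequality finishes the proof.
\end{proof}

\subsection{Upper bound with classical communication and copies of $\psi$}

Let $L'=(1+\frac1{20k})L$. On a regular input, player $j$ can perform a measurement with one operator $v^{\mathsf T}v/L'$ for each row $v$ of $x^j$, plus a failure outcome. He applies it to his share of $\psi$ and sends the row number, or the number 1 on failure.

The probability that nobody fails and the outcome is $a$ equals $|f_a(x)|^2/L'^k$. Let $Y$ be $|f_a(x)|^2$ in this case, and 0 if somebody fails. Regularity gives $\E Y\ge1.9e^{-1/20}>1.8$ and $\E Y^2\le C$. The players do this on $t$ copies of $\psi$, and the referee outputs the $t$ tuples. By Chebyshev's inequality the error probability is at most $C/(0.05^2t)=0.1$. This proves item~1.

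\subsection{Lower bound for quantum communication with any shared state}

Consider a protocol of cost $q$, and let $\Phi$ now include the referee's purification. By Claim~\ref{cl:reg} we can fix the public coin so that, on uniform inputs, the average score is at least $7/4$ with probability at least $0.665$.

\paragraph{Adding noise.}
Let $x$ be uniform, and let the players run the protocol on a $\delta$-noisy copy $x'$. Then $x'$ is uniform, and $x=x'\odot e$ is its entrywise product with a sign pattern $e$ that is independent of $x'$ and of the output. Put
$$
w_a(x')=\E_e|f_a(x'\odot e)-f_a(x')|^2 .
$$
This is the squared norm of a degree-$k$ polynomial in $x'$ with values in $L^2(e)$. Its mean is $2(1-(1-\delta)^k)\le2k\delta$. By~(\ref{eq:hc}) with $p=2k\log_2L$,
$$
\E\max_aw_a\le\Big(\sum_a\E w_a^{p/2}\Big)^{2/p}\le4kp^k\delta .
$$
Choose $\delta=\Theta(1/\log^kN)$ so that the right-hand side is $10^{-7}$. By Markov's inequality, except with probability $0.001$, the root mean square of $f_{a^r}(x)-f_{a^r}(x')$ over $r$ is at most $0.02$. Since $\sqrt{7/4}>1.32$, we get
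\begin{equation}\label{eq:noisy}
\Pr\Big[\frac1t\sum_r|f_{a^r}(x)|^2\ge1.69\Big]\ge0.66 .
\end{equation}

\paragraph{Purifying the inputs.}
Let $n=LN$. Apply Lemma~\ref{lem:pur} to each player $j$, with $\mathsf R$ consisting of all other parts of $\Phi$, and let $V_j$ be the result. Replacing the noisy channels by these isometries, one player at a time, does not change the referee's state. Give player $j$ an input register and define the isometry
$$
\widetilde V_j=2^{-n/2}\sum_{x^j}\ket{x^j}\otimes V_j(x^j)=\sum_{S\subseteq[L]\times[N]}\ket{\hat S}\otimes\hat V_j(S),
$$
where $\ket{\hat S}$ is the Fourier basis.

Let $d=\lceil2\cdot10^4kq/\delta\rceil=O(q\log^kN)$, and let $\Pi_j$ project input register $j$ onto the span of the $\ket{\hat S}$ with $|S|\le d$. Define
$$
\Psi=\Big(\bigotimes_j\Pi_j\widetilde V_j\Big)\Phi .
$$
By Lemma~\ref{lem:pur} and Markov's inequality, $\Psi$ is within distance $0.01$ of $(\bigotimes_j\widetilde V_j)\Phi$. So the measurement operator of the event in~(\ref{eq:noisy}) has expectation at least $0.64$ in $\Psi$.

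Let $\{E_a\}_{a\in[L]^k}$ be the measurement that runs the referee and returns one of his $t$ tuples at random. Put $v_a=E_a^{1/2}\Psi$. Then $\sum_a\norm{v_a}^2\le1$, and every $v_a$ lies in the range of every $\Pi_j$. Viewing $f_a$ as a multiplication operator on the input registers, we have
\begin{equation}\label{eq:score}
\sum_a\norm{f_av_a}^2\ge0.64\cdot1.69=1.04^2 .
\end{equation}

\paragraph{Extracting the state.}
Let $b_{j,\ell,i}$ be the operator on input register $j$ that removes $(\ell,i)$ from $S$, and gives zero if $(\ell,i)\notin S$. Multiplication by $x^j_{\ell i}$ equals $b_{j,\ell,i}+b_{j,\ell,i}^\dagger$. Define
$$
B_{j,\ell}=\sum_{i\in[N]}\ket i\otimes b_{j,\ell,i}.
$$
This removes a recorded position in row $\ell$ and writes its column into a new register $\C^N$. The operator $\sum_\ell B_{j,\ell}^\dagger B_{j,\ell}$ multiplies $\ket{\hat S}$ by $|S|$. Consequently, on vectors supported on $|S|\le d$, the maps $B_{j,\ell}$ and $B_{j,\ell}^\dagger$ have norms at most $\sqrt d$ and $\sqrt{d+1}$, respectively. For $T\subseteq[k]$ write $B_a^T=\bigotimes_{j\in T}B_{j,a_j}$.

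\begin{claim}\label{cl:ext}
For $\chi\in\{\psi,\bar\psi\}$ we have $\sum_a\norm{(\bra\chi\otimes I)B_a^{[k]}v_a}^2\le d^kF$.
\end{claim}

\begin{proof}
The contraction $E_a^{1/2}$ acts only on the referee's registers, so we may replace $v_a$ by $\Psi$. The map
$$
d^{-1/2}\sum_\ell\ket\ell\otimes B_{j,\ell}\Pi_j\widetilde V_j
$$
is a contraction on the share of player $j$. Apply it, discard everything except the new register $\C^N$, and complete this operation to a channel $\Lambda_j$. Completing can only increase the overlap with $\chi$. Hence $F\ge d^{-k}\sum_a\norm{(\bra\chi\otimes I)B_a^{[k]}\Psi}^2$.
\end{proof}

\paragraph{Bounding the score.}
Put $\xi=(d+1)^k(\lambda+F)$. Expand $f_a=\sum_{T\subseteq[k]}f_a^T$, where
$$
f_a^T=\sum_i\psi_i\prod_{j\in T}b_{j,a_j,i_j}\prod_{j\notin T}b_{j,a_j,i_j}^\dagger .
$$
There are three cases.

If $T=[k]$, then $f_a^T=(\bra{\bar\psi}\otimes I)B_a^{[k]}$. Claim~\ref{cl:ext} gives $\sum_a\norm{f_a^Tv_a}^2\le\xi$.

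If $T$ is nonempty and proper, then $f_a^T=(B_a^{[k]\setminus T})^\dagger\,\Gamma\,B_a^T$. Here $\Gamma$ is $\psi$ viewed as a matrix from the indices in $T$ to the other indices, so $\norm\Gamma_\infty\le\sqrt\lambda$. Again $\sum_a\norm{f_a^Tv_a}^2\le\xi$.

If $T=\emptyset$, then $f_a^\emptyset v=(B_a^{[k]})^\dagger(\psi\otimes v)$. Fix a player and a row and drop their subscripts. We have $b_ib_{i'}^\dagger=b_{i'}^\dagger b_i$ for $i\ne i'$, and $b_ib_i^\dagger=I-b_i^\dagger b_i$. Therefore
$$
0\preceq BB^\dagger\preceq I+\sum_{i,i'}\ketbra{i}{i'}\otimes b_{i'}^\dagger b_i .
$$
Take the tensor product of these inequalities over the players, expand, and evaluate in $\psi\otimes v$. This gives
$$
\norm{f_a^\emptyset v}^2\le\sum_{U\subseteq[k]}\big\langle B_a^Uv\big|\,\psi_U\otimes I\,\big|B_a^Uv\big\rangle .
$$
The term $U=\emptyset$ is $\norm v^2$. Each nonempty proper $U$ contributes at most $\lambda d^k\norm v^2$. The term $U=[k]$ is the one bounded in Claim~\ref{cl:ext}. So $\sum_a\norm{f_a^\emptyset v_a}^2\le1+2^k\xi$.

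By~(\ref{eq:score}) and the triangle inequality,
$$
1.04\le\sqrt{1+2^k\xi}+2^k\sqrt\xi .
$$
Hence $\xi=\Omega(1)$. Since $d+1=O(q\log^kN)$, this proves item~2 of Theorem~\ref{thm:main}.

\section{W states can be exponentially stronger than GHZ states}\label{sec:w}

In this section and the next there are three players $A,B,C$.

\begin{theorem}\label{thm:w}
Fix a tripartite pure state $\psi$. All constants below may depend on it.
\begin{enumerate}
\item Suppose $\psi$ is not a sum of triangle states; for example, $\psi=\W$. For infinitely many $n$ there is a relation $P$ with $n$ input bits per player that can be solved with $O(\log n)$ copies of $\psi$ and $O(\log n)$ classical bits, while $Q^{\parallel,\mathcal G}(P)=n^{\Omega(1)}$.
\item Suppose $\psi$ is a sum of triangle states. Every protocol of cost $q$ with shared state $\psi^{\otimes M}$ can be simulated, up to any constant error, with GHZ states, EPR pairs and $q\cdot\mathrm{poly}(M)$ qubits of communication.
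\end{enumerate}
\end{theorem}

\subsection{A multiplicative form of the Markov gap}

An operator $Z$ on $AB$ has an operator-Schmidt decomposition $Z=\sum_ls_lX_l\otimes Y_l$, where $s_l\ge0$ and both families are orthonormal in the Hilbert--Schmidt inner product. Let $\snorm Z_p$ be the $\ell_p$-norm of $(s_l)$. This is the Schatten norm of a matrix obtained by rearranging the entries of $Z$. It is therefore multiplicative under tensor products, obeys H\"older duality, and satisfies $\snorm Z_2=\norm Z_2$.

The \emph{reflected entropy} $S_R(\psi)$ of a tripartite pure state is the Shannon entropy of the numbers $s_l^2$ for $Z=\sqrt{\psi_{AB}}$~\cite{df}. The \emph{Markov gap} is
$$
\gap(\psi)=S_R(\psi)-I(A:B)_\psi .
$$
It is nonnegative~\cite{df}, and it is zero if and only if $\psi$ is a sum of triangle states~\cite{zou}. For W we can check positivity directly. The numbers $s_l^2$ are $\frac16,\frac16,\frac{2+\sqrt3}6,\frac{2-\sqrt3}6$, so $S_R>1$, while $I(A:B)=H(\frac13,\frac23)<0.64$.

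For a tripartite pure state $\sigma$ and $z\in\C$, define
$$
Z_\sigma(z)=(\sigma_A^{-z/2}\otimes I)\ \sigma_{AB}^{(1+z)/2}\ (I\otimes\sigma_B^{-z/2}).
$$
This is an entire function of $z$, bounded on vertical strips. For $\theta=\mathrm{Re}\,z\in[0,1]$ let
$$
\nu_\sigma(z)=\snorm{Z_\sigma(z)}_{2/(1-\theta)} .
$$
Note that $\nu_{\sigma\otimes\sigma'}=\nu_\sigma\nu_{\sigma'}$. The first half of the next lemma will let us ignore whatever the players discard.

\begin{lemma}\label{lem:nu}
For every $\sigma$ and $0\le\mathrm{Re}\,z\le1$ we have $\nu_\sigma(z)\le1$. If $\gap(\sigma)>0$, then $\nu_\sigma(\theta)<1$ for all sufficiently small $\theta>0$.
\end{lemma}

\begin{proof}
If $\mathrm{Re}\,z=0$, then $Z_\sigma(z)$ is $\sqrt{\sigma_{AB}}$ multiplied by contractions, so $\nu_\sigma(z)\le1$. Now let $z=1+is$. Then $\nu_\sigma(z)$ is the maximum of $|\Tr[Z_\sigma(z)(X\otimes Y)]|$ over $\norm X_2=\norm Y_2=1$. Put $X'=X\sigma_A^{-z/2}$ and $Y'=\sigma_B^{-z/2}Y$. By Cauchy--Schwarz,
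\begin{align*}
|\Tr[Z_\sigma(z)(X\otimes Y)]|
&=\big|\Tr\big[\sigma_{AB}^{is/2}\,\sigma_{AB}^{1/2}(I\otimes Y')(X'\otimes I)\sigma_{AB}^{1/2}\big]\big|\\
&\le\Tr[Y'^\dagger\sigma_BY']^{1/2}\,\Tr[X'\sigma_AX'^\dagger]^{1/2}\le1 .
\end{align*}
We now use Stein interpolation for Schatten norms~\cite[Theorem~2]{beigi}. It says that if a bounded holomorphic matrix function on the strip has 2-norm at most 1 on $\mathrm{Re}\,z=0$ and operator norm at most 1 on $\mathrm{Re}\,z=1$, then its $2/(1-\theta)$-norm is at most 1 on $\mathrm{Re}\,z=\theta$. This proves the first statement.

For real $\theta\in(0,1)$, let $r(\theta)$ be the probability vector proportional to the squared operator-Schmidt coefficients of $Z_\sigma(\theta)$. In terms of the R\'enyi entropy $H_\alpha$,
$$
\ln\nu_\sigma(\theta)=\ln\norm{Z_\sigma(\theta)}_2-\frac\theta2H_{1/(1-\theta)}(r(\theta)).
$$
We have $Z_\sigma(0)=\sqrt{\sigma_{AB}}$ and $\Tr[\sqrt{\sigma_{AB}}\,Z_\sigma'(0)]=\frac12I(A:B)_\sigma$. So the first term is $\frac\theta2I(A:B)_\sigma+o(\theta)$. By continuity, the R\'enyi entropy tends to $S_R(\sigma)$ as $\theta\to0$. Thus $\ln\nu_\sigma(\theta)=-\frac\theta2\gap(\sigma)+o(\theta)$.
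\end{proof}

\subsection{The direct product theorem}

Call a state \emph{flat} if it is obtained by local isometries from
$$
\GHZ_G\otimes(\EPR_{d_1})_{AB}\otimes(\EPR_{d_2})_{BC}\otimes(\EPR_{d_3})_{CA}
$$
for some positive integers $G,d_1,d_2,d_3$.

\begin{lemma}\label{lem:types}
If $\Phi$ is a sum of triangle states, then $\Phi^{\otimes M}=\sum_{\tau=1}^Tc_\tau\phi_\tau$ for orthonormal flat states $\phi_\tau$ and coefficients $c_\tau\ge0$. Here $T\le(M+1)^{O(1)}$, with an exponent that depends only on $\Phi$.
\end{lemma}

\begin{proof}
Using Schmidt bases in~(\ref{eq:sots}), write
$$
\Phi=\sum_{g,i,j,l}\sqrt{p_g\alpha_{gi}\beta_{gj}\gamma_{gl}}\ \ket{g,i,l}_A\ket{g,i,j}_B\ket{g,j,l}_C .
$$
In $\Phi^{\otimes M}$ the four indices become strings of length $M$. Group the terms by the empirical distributions of the pairs $(g,i)$, $(g,j)$ and $(g,l)$. There are polynomially many groups, and the amplitude is constant on each. Within a group, once the string $g$ is fixed, the strings $i,j,l$ range independently over sets whose sizes do not depend on $g$. Relabeling these sets, controlled on $g$, shows that each group is proportional to a flat state.
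\end{proof}

\begin{theorem}\label{thm:dp1}
If $\gap(\psi)>0$, there is a $c=c(\psi)>0$ such that $F(\Phi\to\psi^{\otimes m})\le e^{-cm}$ for every $m$ and every sum of triangle states $\Phi$.
\end{theorem}

\begin{proof}
Dilate the local channels to isometries and absorb these into $\Phi$. The fidelity then equals $|\inp\Phi\sigma|^2$, where $\sigma=\psi^{\otimes m}\otimes J$ for some tripartite pure state $J$ of the discarded registers.

First suppose that $\Phi$ is flat. Its one-party marginals are maximally mixed on subspaces of dimensions $d_A=Gd_1d_3$, $d_B=Gd_1d_2$ and $d_C=Gd_2d_3$. Also $\Phi_{AB}=\Pi/d_C$, where up to local isometries
$$
\Pi=\sum_g\ketbra{gg}{gg}\otimes\ketbra{\EPR_{d_1}}{\EPR_{d_1}}\otimes I_{d_3}\otimes I_{d_2}.
$$
This projector has operator-Schmidt rank $K=Gd_1^2=d_Ad_B/d_C$. Consider the entire function
$$
h(z)=K^{-z/2}\,\Tr\big[\sqrt{\Phi_{AB}}\ Z_\sigma(z)\big].
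$$
By Uhlmann's theorem and~(\ref{eq:hell}),
$$
|\inp\Phi\sigma|^2\le\Tr\big[\sqrt{\Phi_{AB}}\sqrt{\sigma_{AB}}\big]=h(0).
$$
We bound $h$ on one vertical line on each side of 0.

On $\mathrm{Re}\,z=-1$ the middle factor of $Z_\sigma(z)$ is a contraction. We have $\Tr[\Pi(\sigma_A\otimes I)]=d_C\Tr[\Phi_A\sigma_A]\le d_C/d_A$, and likewise for $B$. So Cauchy--Schwarz gives
$$
|h(z)|\le\sqrt{\frac K{d_C}}\ \Tr[\Pi(\sigma_A\otimes I)]^{1/2}\,\Tr[\Pi(I\otimes\sigma_B)]^{1/2}\le\sqrt{\frac{Kd_C}{d_Ad_B}}=1 .
$$

By Lemma~\ref{lem:nu}, fix $\theta\in(0,1)$ with $\nu_\psi(\theta)<1$. The operator $\sqrt{\Phi_{AB}}$ has 2-norm 1 and operator-Schmidt rank $K$, so $\snorm{\sqrt{\Phi_{AB}}}_{2/(1+\theta)}\le K^{\theta/2}$. On $\mathrm{Re}\,z=\theta$, H\"older's inequality and Lemma~\ref{lem:nu} therefore give
$$
|h(z)|\le\nu_\sigma(z)=\nu_\psi(z)^m\,\nu_J(z)\le\nu_\psi(z)^m\le1 .
$$
By continuity, $\nu_\psi\le e^{-\kappa}$ for some $\kappa>0$ on a segment of this line around $\theta$.

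So $h$ is bounded on the strip $-1\le\mathrm{Re}\,z\le\theta$, with $|h|\le1$ on the boundary and $|h|\le e^{-\kappa m}$ on the segment. The two-constants theorem~\cite[Section~4.3]{ransford} gives $|h(0)|\le e^{-\kappa\omega m}$, where $\omega>0$ is the harmonic measure of the segment seen from 0. The constant $c=\kappa\omega$ depends only on $\psi$.

For general $\Phi$, apply this bound to $\sigma^{\otimes M}=\psi^{\otimes mM}\otimes J^{\otimes M}$ and each flat state from Lemma~\ref{lem:types}. We get
$$
|\inp\Phi\sigma|^M\le\sum_\tau|\inp{\phi_\tau}{\sigma^{\otimes M}}|\le(M+1)^{O(1)}e^{-cmM/2}.
$$
Take $M$-th roots and let $M\to\infty$.
\end{proof}

\subsection{The separation}

We prove item~1 of Theorem~\ref{thm:w}. Both $\psi$ and $\bar\psi$ have positive Markov gap. Also $\lambda(\psi)<1$, because a state that is product across some cut has the form~(\ref{eq:sots}). Let $D$ bound the local dimensions of $\psi$. For large $m$, take $P=P_{\psi^{\otimes m}}$, with $N=D^m$ and $n=N^4$. Theorem~\ref{thm:main} gives a protocol with $O(m)=O(\log n)$ copies of $\psi$ and $O(\log n)$ bits.

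Every state in $\mathcal G$ is obtained from a sum of triangle states by discarding local registers. So, uniformly over $\Phi\in\mathcal G$, Theorem~\ref{thm:dp1} gives $\lambda+F\le2^{-\Omega(m)}$ in Theorem~\ref{thm:main}. Hence $Q^{\parallel,\mathcal G}(P)\ge2^{\Omega(m)}=n^{\Omega(1)}$.

\subsection{Simulating the remaining states}\label{sec:sim}

We prove item~2. Qubit GHZ states and EPR pairs yield $\GHZ_d$ and $\EPR_d$ for every $d$, with arbitrarily small failure probability. Indeed, the holders of a block of $\lceil\log_2d\rceil$ copies can each test whether its value is among the first $d$. They all get the same answer, and they use the first block that passes. So the players can prepare any flat state.

Write $\psi^{\otimes M}=\sum_{\tau=1}^Tc_\tau\phi_\tau$ as in Lemma~\ref{lem:types}. The players prepare all of $\phi_1,\ldots,\phi_T$ in storage registers, and a control state $\GHZ_T$. Controlled on $\tau$, each swaps his share of $\phi_\tau$ with a blank working register. The result is
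$$
\frac1{\sqrt T}\sum_\tau\phi_\tau\otimes\chi_\tau ,
$$
where the $\chi_\tau$ are known orthonormal states of the control and storage registers. The players send these registers to the referee, and run the original protocol on their working registers.

The referee tests for the state $\sum_\tau c_\tau\chi_\tau$. This test commutes with the players' operations on the working registers. It passes with probability $1/T$, and in that case the protocol has been run on exactly $\psi^{\otimes M}$. With $O(T)$ independent repetitions, one passes except with any desired constant probability. The cost is $O(T(TM+q))=q\cdot\mathrm{poly}(M)$.

\section{GHZ states can be exponentially stronger than W states}\label{sec:ghz}

\begin{theorem}\label{thm:ghz}
For infinitely many $n$ there is a three-player relation $P$ with $n$ input bits per player that can be solved with $O(\log n)$ GHZ states and $O(\log n)$ classical bits, while $Q^{\parallel,\mathcal W}(P)=n^{\Omega(1)}$.
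\end{theorem}

\subsection{Rare events seldom coincide}

We first treat two players who hold shares of W states. The proof combines the tensorization of correlations, in the spirit of~\cite{beigimc}, with classical hypercontractivity. Angle brackets denote expectation in the shared state.

\begin{lemma}\label{lem:two}
There is a $c\in(0,1)$ such that the following holds for every $M$. If $X,Y\succeq0$ act on the shares of two different players in $\W^{\otimes M}$, then
$$
\langle X\otimes Y\rangle^2\le\langle X\rangle^c\,\langle X^2\rangle^{1-c/2}\,\langle Y^2\rangle .
$$
\end{lemma}

\begin{proof}
One qubit of W has state $\rho=\mathrm{diag}(\frac23,\frac13)$. Give Hermitian matrices the inner product $\Tr[\sqrt\rho X\sqrt\rho Y]$. An orthonormal basis is
$$
e_0=I,\qquad e_1=\tfrac1{\sqrt2}\mathrm{diag}(1,-2),\qquad e_2=(9/8)^{1/4}\sigma_x,\qquad e_3=(9/8)^{1/4}\sigma_y,
$$
where $\sigma_x,\sigma_y$ are Pauli matrices. A direct calculation shows that the matrix $\langle e_\alpha\otimes e_\beta\rangle$ is diagonal, with entries $1,-\frac12,\frac1{\sqrt2},\frac1{\sqrt2}$.

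Expand $X=\sum_\alpha\hat X_\alpha e_\alpha$ in the product basis, where $\alpha\in\{0,1,2,3\}^M$, and do the same for $Y$. Let $|\alpha|$ be the number of nonzero entries of $\alpha$. The AM--GM inequality in an eigenbasis of $\rho^{\otimes M}$ gives $\sum_\alpha\hat X_\alpha^2\le\langle X^2\rangle$, and likewise for $Y$. So by Cauchy--Schwarz,
\begin{equation}\label{eq:corr}
\langle X\otimes Y\rangle^2\le\Big(\sum_\alpha2^{-|\alpha|}\hat X_\alpha^2\Big)\langle Y^2\rangle .
\end{equation}

For $u\in\{\pm1\}^3$, let $\tau_u$ be the Hermitian matrix of trace 1 with $\Tr[\tau_ue_l]=\epsilon u_l$ for $l=1,2,3$. These matrices average to $\rho$. Since $\rho$ is positive definite, they are states for a small enough constant $\epsilon\in(0,1)$. On the cube $\{\pm1\}^{3M}$ define
$$
g(u^1,\ldots,u^M)=\Tr[X(\tau_{u^1}\otimes\cdots\otimes\tau_{u^M})]=\sum_\alpha\epsilon^{|\alpha|}\hat X_\alpha\prod_{r:\alpha_r\ne0}u^r_{\alpha_r}.
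$$
Then $g\ge0$, $\E g=\langle X\rangle$ and $\E g^2\le\langle X^2\rangle$. By~(\ref{eq:hc2}),
$$
\sum_\alpha(\epsilon^2/3)^{|\alpha|}\hat X_\alpha^2\le\langle X\rangle\langle X^2\rangle^{1/2}.
$$
Choose $c$ with $(\epsilon^2/3)^c=\frac12$. H\"older's inequality then bounds the sum in~(\ref{eq:corr}) by $(\langle X\rangle\langle X^2\rangle^{1/2})^c\langle X^2\rangle^{1-c}$.
\end{proof}

With EPR pairs, two players can make their rare events coincide perfectly, so we must now use the third player. The first step below is an operator-valued form of the triangle-network inequality of Renou et al.~\cite{renou}.

\begin{lemma}\label{lem:three}
There is an $\eta\in(0,1)$ such that the following holds for every $\Phi\in\mathcal W$. If $0\preceq P,Q,R\preceq I$ act on the three shares and each has expectation at most $p$, then $\langle P\otimes Q\otimes R\rangle\le4p^{1+\eta}$.
\end{lemma}

\begin{proof}
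We may assume $0<p\le1$. Let $\mathcal E$ be the partial expectation over the two-party state of $A$ and $B$, which is a unital completely positive map. It sends $P\otimes I$ to $P'\otimes I$ and $I\otimes Q$ to $I\otimes Q'$, where $P'$ and $Q'$ act on the remaining registers of $A$ and $B$. Apply $\mathcal E$ to each block of
$$
\begin{pmatrix}P\otimes I&\sqrt P\otimes\sqrt Q\\ \sqrt P\otimes\sqrt Q&I\otimes Q\end{pmatrix}\succeq0 .
$$
A Hermitian off-diagonal block of a positive semidefinite $2\times2$ block matrix is at most the geometric mean of the diagonal blocks~\cite[Theorem~4.1.3]{bhatia}. Our diagonal blocks commute, so
$$
\mathcal E(\sqrt P\otimes\sqrt Q)\preceq\sqrt{P'}\otimes\sqrt{Q'} .
$$
Moreover, $P'$ and $Q'$ lie between 0 and $I$ and have the same expectations as $P$ and $Q$.

Start from $P\otimes Q\otimes R\preceq\sqrt P\otimes\sqrt Q\otimes\sqrt R$ and remove the three two-party states in this way, one after another. We obtain
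$$
\langle P\otimes Q\otimes R\rangle\le\langle X\otimes Y\otimes Z\rangle ,
$$
where $0\preceq X,Y,Z\preceq I$ act only on the W states and $\langle X^2\rangle,\langle Y^2\rangle,\langle Z^2\rangle\le p$.

Split $X=X_0+X_1$ into its spectral parts with eigenvalues at most $p^{0.4}$ and above $p^{0.4}$. Then $\langle X_1^2\rangle\le p$ and $\langle X_1\rangle\le p^{0.6}$. Split $Y$ and $Z$ in the same way. We have
$$
X\otimes Y\otimes Z\preceq X_0\otimes Y_0\otimes Z_0+X_1\otimes Y\otimes I+X\otimes Y_1\otimes I+X\otimes I\otimes Z_1 .
$$
The first term has norm at most $p^{1.2}$. By Lemma~\ref{lem:two}, each of the others has expectation at most $(p^{0.6c}p^{1-c/2}p)^{1/2}=p^{1+c/20}$. Take $\eta=c/20$.
\end{proof}

\subsection{The direct product theorem and the separation}

\begin{theorem}\label{thm:dp2}
For every $\Phi\in\mathcal W$ and every $m$, we have $F(\Phi\to\GHZ^{\otimes m})\le36\cdot2^{-\eta m}$.
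\end{theorem}

\begin{proof}
Let $N=2^m$, and let $\omega$ be the state produced by the local channels. Measure it in the computational basis. For $a\in[N]$, let $p_a$ be the sum of the three players' probabilities of seeing $a$, so $\sum_ap_a=3$. Lemma~\ref{lem:three} gives $\bra{aaa}\omega\ket{aaa}\le4p_a^{1+\eta}$. Using positivity of $\omega$ and then concavity,
$$
\bra{\GHZ_N}\omega\ket{\GHZ_N}\le\frac1N\Big(\sum_a\sqrt{\bra{aaa}\omega\ket{aaa}}\Big)^2\le4N\Big(\frac3N\Big)^{1+\eta}\le36N^{-\eta}.
$$
\end{proof}

To prove Theorem~\ref{thm:ghz}, apply Theorem~\ref{thm:main} to the real vector $\GHZ^{\otimes m}$. Here $\lambda=2^{-m}$ and $n=2^{4m}$. By Theorem~\ref{thm:dp2}, the lower bound is $\Omega(2^{\eta m/3}/m^3)=n^{\Omega(1)}$ for every $\Phi\in\mathcal W$.

\section{Conclusion and future work}

In the SMP model, one shared state can stand in for another only if it can be converted into it, or into its conjugate, locally and with non-negligible fidelity; Theorem~\ref{thm:main} makes this precise for sufficiently entangled pure targets. With two direct product theorems, this shows that W and GHZ states can each be exponentially more useful than an unlimited supply of the other. As in~\cite{gkrw}, the efficient protocols send only classical bits, while the lower bounds allow quantum messages. Theorem~\ref{thm:main} applies to any constant number of players, so further bounds on conversion fidelity will give further separations.

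Three questions seem natural. First, our problems are relations, and we do not know whether the same separations hold for Boolean functions. Second, is there any finite set of tripartite states that is universal for this model? By Theorem~\ref{thm:main}, a negative answer would follow from finding, for each finite set, a state whose powers have exponentially small conversion fidelity from it. Third, the simulation in Section~\ref{sec:sim} pays for the number of copies used. It would be interesting to remove this dependence, as Coudron and Harrow~\cite{ch} did for two interacting players.

\begin{thebibliography}{99}
\small

\bibitem{aarg} S.~Aaronson and S.~Gunn. On the classical hardness of spoofing linear cross-entropy benchmarking. \emph{Theory of Computing}, 16, 2020.

\bibitem{ar} C.~Akers and P.~Rath. Entanglement wedge cross sections require tripartite entanglement. \emph{Journal of High Energy Physics}, 2020.

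\bibitem{akln} R.~Anselm, S.~Kundu, O.~Lalonde, and A.~Nayak. An exponential separation between entanglement-assisted and unassisted one-way quantum communication. arXiv:2610.02099, 2026.

\bibitem{ag} S.~Arunachalam and U.~Girish. Trade-offs between entanglement and communication. arXiv:2306.01233, 2023.

\bibitem{beigimc} S.~Beigi. A new quantum data processing inequality. \emph{Journal of Mathematical Physics}, 54:082202, 2013.

\bibitem{beigi} S.~Beigi. Sandwiched R\'enyi divergence satisfies data processing inequality. \emph{Journal of Mathematical Physics}, 54:122202, 2013.

\bibitem{bhatia} R.~Bhatia. \emph{Positive Definite Matrices}. Princeton University Press, 2007.

\bibitem{bcl} G.~Brassard, X.~Coiteux-Roy, and R.~Ligez. On the power of multipartite entanglement for pseudotelepathy. arXiv:2603.17956, 2026.

\bibitem{bfg} S.~Bravyi, D.~Fattal, and D.~Gottesman. GHZ extraction yield for multipartite stabilizer states. \emph{Journal of Mathematical Physics}, 47:062106, 2006.

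\bibitem{bblv} J.~Bri\"et, H.~Buhrman, T.~Lee, and T.~Vidick. Multipartite entanglement in XOR games. \emph{Quantum Information and Computation}, 13, 2013.

\bibitem{bv} J.~Bri\"et and T.~Vidick. Explicit lower and upper bounds on the entangled value of multiplayer XOR games. \emph{Communications in Mathematical Physics}, 321, 2013.

\bibitem{buscemi} F.~Buscemi. All entangled quantum states are nonlocal. \emph{Physical Review Letters}, 108:200401, 2012.

\bibitem{cbw} A.~Chakraborty, M.~Banik, and R.~de~Wolf. Exponential advantage of multipartite entanglement over quantum communication with applications to bounded-storage cryptography. arXiv:2607.27957, 2026.

\bibitem{ch} M.~Coudron and A.~Harrow. Universality of EPR pairs in entanglement-assisted communication complexity, and the communication cost of state conversion. In \emph{Proceedings of CCC}, 2019.

\bibitem{dvc} W.~D\"ur, G.~Vidal, and J.~I. Cirac. Three qubits can be entangled in two inequivalent ways. \emph{Physical Review A}, 62:062314, 2000.

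\bibitem{df} S.~Dutta and T.~Faulkner. A canonical purification for the entanglement wedge cross-section. \emph{Journal of High Energy Physics}, 2021.

\bibitem{gkrw} D.~Gavinsky, J.~Kempe, O.~Regev, and R.~de~Wolf. Bounded-error quantum state identification and exponential separations in communication complexity. In \emph{Proceedings of STOC}, 2006.

\bibitem{hps} P.~Hayden, O.~Parrikar, and J.~Sorce. The Markov gap for geometric reflected entropy. \emph{Journal of High Energy Physics}, 2021.

\bibitem{kretschmer} W.~Kretschmer et al. Demonstrating an unconditional separation between quantum and classical information resources. Preprint, 2025.

\bibitem{nayak} A.~Nayak. Optimal lower bounds for quantum automata and random access codes. In \emph{Proceedings of FOCS}, 1999.

\bibitem{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{pg} D.~P\'erez-Garc\'ia, M.~Wolf, C.~Palazuelos, I.~Villanueva, and M.~Junge. Unbounded violation of tripartite Bell inequalities. \emph{Communications in Mathematical Physics}, 279, 2008.

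\bibitem{ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{renou} M.-O. Renou, Y.~Wang, S.~Boreiri, S.~Beigi, N.~Gisin, and N.~Brunner. Limits on correlations in networks for quantum and no-signaling resources. arXiv:1901.08287, 2019.

\bibitem{watrous} J.~Watrous. \emph{The Theory of Quantum Information}. Cambridge University Press, 2018.

\bibitem{zhandry} M.~Zhandry. How to record quantum queries, and applications to quantum indifferentiability. In \emph{Proceedings of CRYPTO}, 2019.

\bibitem{zou} Y.~Zou, K.~Siva, T.~Soejima, R.~Mong, and M.~Zaletel. Universal tripartite entanglement in one-dimensional many-body systems. \emph{Physical Review Letters}, 126:120501, 2021.

\end{thebibliography}

\end{document}
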